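# Convergence and Cost of Automated Monte Carlo EM Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The automated Monte Carlo EM (MCEM) algorithms of Booth and Hobert and of Caffo, Jank and Jones choose their sample sizes by repeated significance tests. We analyze both with fixed test levels and estimated variances. We assume a smooth model on a compact parameter set, a regular M-step, nonsingular missing information, independent exact E-step draws and a sufficiently large initial sample size. Both algorithms then converge almost surely to the set of stationary points of the likelihood.

When the stationary point is unique and nondegenerate, the error multiplied by the square root of the total number of draws has a limit law. The limit is a normal vector plus an independent excess, which a regression-based estimator removes without further simulation. We evaluate the limiting excess in two regimes. If one fraction of missing information $\rho$ tends to one and the others stay fixed, both algorithms overspend by a factor of order $(1-\rho)^{-1}\log\{1/(1-\rho)\}$. If the number of parameters $d$ grows and the fractions stay away from zero and one, the factor is at least exponential in $d$. In that regime the long-run probability that an accepted "ascent" step decreases the $Q$-function tends to one.

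Keywords: MCEM algorithm; Adaptive sample size; Ascent property; Monte Carlo standard error.

## 1 Introduction

The MCEM algorithm of Wei and Tanner (1990) replaces the E-step of EM (Dempster et al., 1977) by a Monte Carlo (MC) average, so the user must decide how many draws to take. Two rules for automating this decision have become standard (see Ruth, 2024). Booth and Hobert (1999) enlarge the sample when the previous iterate lies in a confidence ellipsoid around the new one. The ascent-based algorithm of Caffo et al. (2005) keeps sampling until the estimated increase in the $Q$-function is significant.

Xu et al. (2014) questioned whether this is a good use of simulation. They held the sample size fixed, regressed each iterate on its predecessor, and reported the fixed point of the fitted map. In their frailty example, ascent-based MCEM took about four times as long as their linear regression estimator and gave estimates with roughly five times the standard deviation. Their estimators are, however, generally inconsistent when the MCEM update is biased. This leaves three questions. Do the automated algorithms converge? Are they inherently wasteful? Can their consistency be combined with the precision of regression?

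Existing MCEM theory (Chan and Ledolter, 1995; Fort and Moulines, 2003; Neath, 2012) treats sample sizes chosen in advance. The automated rules rest on a normal approximation for one iteration with the current value held fixed. In a long run, the current value moves until signal and noise are comparable, and the tests keep making errors. To our knowledge, neither rule has been proved to converge with a fixed level and estimated variances. Related analyses of stochastic gradient methods, such as Byrd et al. (2012) and Pasupathy et al. (2018), prescribe the growth of the sample or impose an accuracy condition involving the exact gradient.

We answer the three questions for independent exact draws, under the conditions of Section 2.1. Both algorithms converge, because a penalized log-likelihood is a submartingale. At a unique nondegenerate mode they attain the usual square-root rate in the total number of draws. The constant in that rate is poor when EM is slow or when there are many parameters. A weighted version of the estimator of Xu et al. (2014), computed from the automated run, removes the loss and has an asymptotically valid Monte Carlo standard error (MCSE).

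Several ingredients come from elsewhere. Potentials combining an objective with an accuracy parameter are used for stochastic trust-region methods (Chen et al., 2018). Auger and Hansen (2016) obtain geometric rates for adaptive random search from a normalized Markov chain. Averaging over a prior to handle sequential sampling appears in Woodroofe (1986). Our estimator also uses the acceleration matrix of Louis (1982) and, like Fort and Moulines (2003), weights iterates by sample size.

Section 2 defines the algorithms and gives the convergence and limit theorems. Section 3 determines their cost, Section 4 gives an example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology and Theory

The observed data are fixed throughout. Let $f(z;\theta)>0$ be the complete-data likelihood, where $z$ is missing and $\theta\in\Theta\subset\mathbb R^d$. Put $l=\log f$ and $\ell(\theta)=\log\int f(z;\theta)\,\nu(dz)$. Given the current value $\theta$, let $Z_1,Z_2,\ldots$ be independent draws from the density $f(z;\theta)e^{-\ell(\theta)}$, and define

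$$Q_n(x)=\frac1n\sum_{i=1}^n\{l(Z_i;x)-l(Z_i;\theta)\},\qquad Q(x|\theta)=E_\theta Q_n(x).$$

Thus $Q(\theta|\theta)=0$. The EM update $m(\theta)$ maximizes $Q(\cdot|\theta)$ over $\Theta$. The MCEM update $m_n$ is a maximizer of $Q_n$, chosen as a measurable function of the draws. Let

$$H_n=-\nabla^2Q_n(m_n),\qquad V_n=\frac1n\sum_{i=1}^n\nabla l(Z_i;m_n)\nabla l(Z_i;m_n)^T,$$

and let $\sigma_n^2$ be the empirical variance of the terms $l(Z_i;m_n)-l(Z_i;\theta)$.

Iteration $t$ starts from a value $\theta_t$ and a sample size $N_t$. It uses $n_t\ge N_t$ fresh draws and sets $\theta_{t+1}=m_{n_t}$. Fix a growth factor $g>1$.

**Rule BH** (Booth and Hobert, 1999). Fix $\alpha\in(0,1)$ and take $n=n_t=N_t$. Set $N_{t+1}=\lceil gN_t\rceil$ if

$$\sqrt n\,H_n(m_n-\theta_t)\in\{V_n^{1/2}w:\ |w|^2\le\chi^2_{d,1-\alpha}\},\tag{2.1}$$

and $N_{t+1}=N_t$ otherwise. Condition (2.1) says that $\theta_t$ lies in the sandwich confidence ellipsoid.

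**Rule CJJ** (Caffo et al., 2005). Fix $\alpha,\beta\in(0,1/2)$, with upper normal quantiles $z_\alpha,z_\beta$, and put $\bar z=z_\alpha+z_\beta$. Let $T_n=\sqrt n\,Q_n(m_n)/\sigma_n$, with $0/0=0$. Extend the sample through the sizes $n^{(0)}=N_t$, $n^{(j+1)}=\lceil gn^{(j)}\rceil$, until the first stage $\tau$ at which $T_{n^{(\tau)}}>z_\alpha$. Then set

$$n_t=n^{(\tau)},\qquad N_{t+1}=\max\{N_t,\lceil n_t\bar z^2/T_{n_t}^2\rceil\}.\tag{2.2}$$

For rule BH we put $\tau=0$. Both algorithms are run indefinitely. We write $\mathcal F_t$ for the history before iteration $t$, and $S_t=\sum_{s<t}n_s$ for the total number of draws used to obtain $\theta_t$.

### 2.1 Convergence of Automated MCEM

We use the following conditions.

C1. $\Theta$ is compact and convex, and $l(z;\cdot)$ is three times continuously differentiable in a neighborhood of $\Theta$. Its derivatives of orders one to three are bounded on $\Theta$ by $M(z)$, where $\int(1+M^4)\sup_{\theta\in\Theta} f(z;\theta)\,\nu(dz)<\infty$.

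C2. For each $\theta\in\Theta$, the maximizer $m(\theta)$ is unique and interior, and the Hessian of $Q(\cdot|\theta)$ there is negative definite.

C3. The missing information $I_{mis}(\theta)=\mathrm{Var}_\theta\{\nabla l(Z;\theta)\}$ is positive definite on $\Theta$.

C4. $\ell$ has exactly one stationary point $\theta^*$ in $\Theta$, and $I_{obs}=-\nabla^2\ell(\theta^*)$ is positive definite.

No exponential family structure is assumed. Condition C4 is needed only for rates and limit laws.

**Theorem 1.** *Assume C1–C3, and fix either rule and its tuning constants. There are positive constants $N_*,\kappa,c$ with the following property. If $N_0\ge N_*$, then from any $\theta_0\in\Theta$ every iteration terminates almost surely, and $\Phi_t=\max_\Theta\ell-\ell(\theta_t)+\kappa/N_t$ satisfies*

$$E(\Phi_{t+1}|\mathcal F_t)\le\Phi_t-c\,|m(\theta_t)-\theta_t|^2-1/N_t.\tag{2.3}$$

*Almost surely, $\sum_t1/N_t<\infty$, $\ell(\theta_t)$ converges, and the limit points of $\theta_t$ form a connected set of stationary points of $\ell$. In particular, $\theta_t$ converges if the stationary points are isolated.*

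*For rule BH, these almost sure conclusions also hold for any $N_0$ such that $V_n$ is nonsingular with positive probability for every $n\ge N_0$.*

The mechanism does not require the tests to be right. When the EM step is large relative to the noise, the likelihood rises on average. When it is small, the sample size has a fixed positive chance of growing, and the fall in $\kappa/N_t$ pays for the loss in likelihood. Some restriction on $N_0$ is natural: since $\sigma_1=0$, rule CJJ started with one draw accepts any move without enlarging the sample.

### 2.2 Long-Run Behavior

Now assume C4, write $I_{mis}=I_{mis}(\theta^*)$, and let $I_{com}=I_{obs}+I_{mis}$ be the complete information (Louis, 1982). Both rules are invariant under linear reparametrization. We therefore use coordinates in which

$$I_{com}=I,\qquad I_{mis}=J=\mathrm{diag}(\rho_1,\ldots,\rho_d),\qquad I_{obs}=A=I-J.$$

Here $1>\rho_1\ge\cdots\ge\rho_d>0$ are the fractions of missing information. By the implicit function theorem, $J$ is the Jacobian of $m$ at $\theta^*$. Define

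$$U_t=\sqrt{N_t}(\theta_t-\theta^*),\quad D_t=\sqrt{N_t}(\theta_{t+1}-\theta_t),\quad K_t=\frac{n_t}{N_t},\quad G_t=\frac{N_{t+1}}{N_t}.$$

The large-sample form of one iteration is the following *Gaussian step with drift $v$*. Let $W$ be a standard Brownian motion in $\mathbb R^d$, and put

$$D^{(j)}=v+\frac{J^{1/2}W(g^j)}{g^j},\qquad T^{(j)}=\frac{g^{j/2}|D^{(j)}|^2}{2|J^{1/2}D^{(j)}|}.\tag{2.4}$$

- For rule BH, $\tau=0$. Set $G=g$ if $|J^{-1/2}D^{(0)}|^2\le\chi^2_{d,1-\alpha}$, and $G=1$ otherwise.
- For rule CJJ, $\tau=\min\{j:T^{(j)}>z_\alpha\}$ and $G=\max\{1,g^\tau(\bar z/T^{(\tau)})^2\}$.

In both cases $D=D^{(\tau)}$ and $K=g^\tau$. The *limit chain* moves from $u$ to $U'=\sqrt G\,(u+D)$, using a Gaussian step with drift $-Au$. It depends on the model only through $J$.

**Theorem 2.** *Assume C1–C4 and $N_0\ge N_*$. For either rule the limit chain has a unique invariant law. Let $(\bar U_s,\bar D_s,\bar K_s,\bar G_s)_{s\in\mathbb Z}$ be its stationary version, put $\bar N_0=1$ and $\bar N_{s+1}=\bar G_s\bar N_s$, and define*

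$$\gamma=E\log\bar G_0,\qquad U=\bar U_0,\qquad R=\sum_{s<0}\bar K_s\bar N_s.$$

*Then $0<\gamma<\infty$, $R<\infty$ almost surely, and*

$$\frac{\log N_t}{t}\xrightarrow{p}\gamma,\qquad \left(U_t,\frac{S_t}{N_t}\right)\xrightarrow{d}(U,R).\tag{2.5}$$

*In particular, $\sqrt{S_t}(\theta_t-\theta^*)\xrightarrow{d}\sqrt R\,U$.*

### 2.3 Regression-Based Estimation

Following Xu et al. (2014), we fit a linear map to the pairs $(\theta_s,\theta_{s+1})$ and solve for its fixed point. Let $H$ and $V$ be the values of $H_n$ and $V_n$ from the sample that produced $\theta_t$. We take the slope to be $\hat J_t=H^{-1}V$ and fit the intercept by least squares with weights $n_s$. This gives

$$\hat\theta_t=(I-\hat J_t)^{-1}\frac1{S_t}\sum_{s<t}n_s(\theta_{s+1}-\hat J_t\theta_s),\tag{2.6}$$

with any convention when a matrix is singular. The natural benchmark for its covariance is

$$\Sigma=I_{obs}^{-1}I_{mis}I_{obs}^{-1}.$$

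This is the asymptotic covariance per draw of averaged stochastic approximation (Polyak and Juditsky, 1992; Delyon et al., 1999).

**Theorem 3.** *Under the assumptions of Theorem 2, jointly with (2.5),*

$$\sqrt{S_t}\,(\hat\theta_t-\theta^*,\ \theta_t-\hat\theta_t)\xrightarrow{d}(\Xi,\Gamma),$$

*where $\Xi\sim\mathcal N(0,\Sigma)$ is independent of $(\Gamma,R)$. Hence*

$$\sqrt R\,U=\Xi+\Gamma.\tag{2.7}$$

*Moreover, $\hat\Sigma_t=(H-V)^{-1}V(H-V)^{-1}\xrightarrow{p}\Sigma$.*

The matrix $\hat\Sigma_t/S_t$ therefore gives asymptotically valid MCSEs. By (2.7) and Anderson's inequality, the limiting error of $\hat\theta_t$ is at least as concentrated as that of $\theta_t$ on every symmetric convex set.

Normality does not follow from the usual martingale argument. The last few batches hold a non-negligible share of all draws, and their sizes depend on the noise. The proof uses instead the fact that the rules see only differences of iterates.

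## 3 The Cost of Automation

The estimator $\hat\theta_t$ needs $\mathrm{tr}\,\Sigma/\epsilon^2$ draws for an asymptotic mean squared error of $\epsilon^2$. We compare the draws actually spent with the number that $\hat\theta_t$ would need to match the error of $\theta_t$:

$$\frac{S_t|\theta_t-\theta^*|^2}{\mathrm{tr}\,\Sigma}\xrightarrow{d}\mathcal E=\frac{R|U|^2}{\mathrm{tr}\,\Sigma}.\tag{3.1}$$

We call $\mathcal E$ the *excess cost factor*. This section concerns the limit laws of Theorem 2, so $t\to\infty$ is always taken first.

### 3.1 Slowly Converging EM

**Theorem 4.** *Fix either rule, its tuning constants, $d$, and $\rho_2,\ldots,\rho_d$. Let $\lambda=1-\rho_1\to0$ and put $\Lambda=\log(1/\lambda)$. For every $\epsilon>0$, with probability tending to one,*

$$|U|^2\ge(2-\epsilon)\frac{\Lambda}{\lambda^2},\qquad \mathcal E\ge(1-\epsilon)\frac{\Lambda}{\lambda}.$$

*Both orders are exact: $|U|^2=O_p(\Lambda/\lambda^2)$ and $\mathcal E=O_p(\Lambda/\lambda)$.*

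The product of cost and squared error is thus of order $\lambda^{-3}\log(1/\lambda)$ for the automated algorithms, against $\lambda^{-2}$ for (2.6). The lower bound does not involve the tuning constants, so no fixed choice avoids it. Both rules buy enough draws to make each EM step significant, although one step covers only a fraction $\lambda$ of the remaining distance.

The theorem also shows that the one-step standard error in the slow direction, about $N_t^{-1/2}$, is a poor guide to the distance from $\theta^*$. It is too small by a factor of order $\sqrt\Lambda/\lambda$.

### 3.2 Many Parameters

**Theorem 5.** *Fix the tuning constants. Consider models satisfying the assumptions of Theorem 2, with all $\rho_i$ in a fixed interval $[\underline\rho,\bar\rho]\subset(0,1)$. There are constants $c,C>0$ such that, as $d\to\infty$:*

*(a) for rule BH, $e^{-Cd}\le\gamma\le e^{-cd}$ for large $d$, and $P(\mathcal E\ge e^{cd})\to1$;*

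*(b) for rule CJJ, $\log\gamma=-\frac d2\log d+O(d)$, and $P(\mathcal E\ge d^{d/2}e^{-Cd})\to1$;*

*(c) for both rules, $\liminf_{t\to\infty}P\{Q(\theta_{t+1}|\theta_t)<Q(\theta_t|\theta_t)\}\to1$.*

The long-run number of iterations per doubling of the sample size is $(\log2)/\gamma$, so both algorithms effectively stall. Rule BH treats the correction of MC error inherited from earlier iterations as progress. Rule CJJ evaluates the gain on the sample used to maximize it, which inflates the gain by an amount of order $d/n$. By (c), nearly every step that it certifies as an ascent is in the long run a descent of $Q$, whatever fixed level is chosen.

## 4 Example: Normal Means with Missing Observations

Consider $d$ independent normal samples with known variances, where a fraction $\rho_i$ of the $i$th sample is missing. After centering and scaling,

$$l(z;\theta)=-\frac12\sum_{i=1}^d\{(1-\rho_i)\theta_i^2+\rho_i(z_i-\theta_i)^2\}.$$

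Let $\Theta$ be a ball centered at zero. Then $Z\sim\mathcal N(\theta,J^{-1})$, $m(\theta)=J\theta$, and C1–C4 hold. The formula defines a model for any $\rho_i\in(0,1)$, so every regime in Section 3 occurs.

Stalling sets in at moderate dimensions. Take $J=\rho I$ and rule CJJ with $\alpha=\beta=0.25$. A Gaussian step can enlarge the sample only if $|D^{(0)}|^2/\rho<4\bar z^2\approx7.28$. From any state this has probability at most $P(\chi_d^2\le4\bar z^2)$, which is below $10^{-5}$ when $d=30$.

## 5 Conclusions and Extensions

Under C1–C3 and with a large enough initial sample, both automated algorithms converge at fixed test levels. Under C4, their last iterate can be far less precise than the simulation allows, which supports the concern raised by Xu et al. (2014). Reporting (2.6) with covariance $\hat\Sigma_t/S_t$ removes this loss asymptotically and needs no further draws.

We have not treated importance sampling, Markov chain E-steps or unbounded parameter sets. The threshold $N_*$ depends on the model and is not explicit. Theorems 2 and 3 hold along deterministic iteration numbers, and we do not prove their analogues at a data-dependent termination time. Theorems 4 and 5 describe the long run and do not bound the time needed to reach it.

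## References

Anderson, T. W. (1955), "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Auger, A. and Hansen, N. (2016), "Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains," *SIAM Journal on Optimization*, 26, 1589–1624.

Booth, J. G. and Hobert, J. P. (1999), "Maximizing generalized linear mixed model likelihoods with an automated Monte Carlo EM algorithm," *Journal of the Royal Statistical Society, Series B*, 61, 265–285.

Byrd, R. H., Chin, G. M., Nocedal, J., and Wu, Y. (2012), "Sample size selection in optimization methods for machine learning," *Mathematical Programming*, 134, 127–155.

Caffo, B. S., Jank, W., and Jones, G. L. (2005), "Ascent-based Monte Carlo expectation-maximization," *Journal of the Royal Statistical Society, Series B*, 67, 235–251.

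Chan, K. S. and Ledolter, J. (1995), "Monte Carlo EM estimation for time series models involving counts," *Journal of the American Statistical Association*, 90, 242–252.

Chen, R., Menickelly, M., and Scheinberg, K. (2018), "Stochastic optimization using a trust-region method and random models," *Mathematical Programming*, 169, 447–487.

Delyon, B., Lavielle, M., and Moulines, E. (1999), "Convergence of a stochastic approximation version of the EM algorithm," *The Annals of Statistics*, 27, 94–128.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977), "Maximum likelihood from incomplete data via the EM algorithm," *Journal of the Royal Statistical Society, Series B*, 39, 1–38.

Fort, G. and Moulines, E. (2003), "Convergence of the Monte Carlo expectation maximization for curved exponential families," *The Annals of Statistics*, 31, 1220–1259.

Hairer, M. and Mattingly, J. C. (2011), "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 109–117.

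Louis, T. A. (1982), "Finding the observed information matrix when using the EM algorithm," *Journal of the Royal Statistical Society, Series B*, 44, 226–233.

Neath, R. C. (2012), "On convergence properties of the Monte Carlo EM algorithm," arXiv:1206.4768.

Pasupathy, R., Glynn, P., Ghosh, S., and Hashemi, F. S. (2018), "On sampling rates in simulation-based recursions," *SIAM Journal on Optimization*, 28, 45–73.

Polyak, B. T. and Juditsky, A. B. (1992), "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, 30, 838–855.

Ruth, W. (2024), "A review of Monte Carlo-based versions of the EM algorithm," arXiv:2401.00945.

Wei, G. C. G. and Tanner, M. A. (1990), "A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms," *Journal of the American Statistical Association*, 85, 699–704.

Woodroofe, M. (1986), "Very weak expansions for sequential confidence levels," *The Annals of Statistics*, 14, 1049–1067.

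Xu, C., Baines, P., and Wang, J.-L. (2014), "Improved estimation and uncertainty quantification using Monte Carlo-based optimization algorithms," manuscript dated June 16, 2014.

## Appendix

Positive constants $c,C$ may change from line to line, and primes denote values after one iteration. We use two published results.

*Anderson's inequality* (Anderson, 1955). If $X$ is a centered normal vector and $F$ is a symmetric convex set, then $P(X+v\in F)\le P(X\in F)$ for all $v$.

*Harris' theorem* (Hairer and Mattingly, 2011). Suppose a Markov kernel satisfies $P\mathcal V\le r\mathcal V+C$ for a function $\mathcal V\ge0$ and some $r<1$. Suppose also that, on each sublevel set of $\mathcal V$, the measures $P(u,\cdot)$ dominate a common nonzero measure. Then there is a unique invariant law, and it integrates $\mathcal V$. The chain converges to it in total variation, uniformly over starting points in sublevel sets.

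Put $g_0=\sqrt g$ for rule BH and $g_0=\bar z/z_\alpha$ for rule CJJ. Let $\mathcal O$ be the set of values of $D^{(0)}$ for which $|J^{-1/2}D^{(0)}|^2<\chi^2_{d,1-\alpha}$ (rule BH) or $z_\alpha<T^{(0)}<\sqrt{z_\alpha\bar z}$ (rule CJJ). This set is open, bounded and nonempty, and

$$D^{(0)}\in\mathcal O\quad\Longrightarrow\quad G>g_0>1.\tag{A.0}$$

### A.1 Proof of Theorem 1

Consider one iteration from $(\theta,N)$. Put $\Delta=|m(\theta)-\theta|$ and $\xi=\sqrt N\sup_j|m_{n^{(j)}}-m(\theta)|$.

**Lemma 1.** *Assume C1–C3. There is $\eta>0$ such that, uniformly in $\theta\in\Theta$ and all sufficiently large $N$:*

*(a) $E\xi^2\le C$, and $\ell(\theta')-\ell(\theta)\ge c\Delta^2-C\xi^2/N$;*

*(b) $P(\tau>j)\le Ce^{-cj}$, and $E(K^\eta+G^\eta)\le C$;*

*(c) $P(G>1)\le C/(N\Delta^2)$.*

*(d) Suppose that $N\to\infty$, $\theta\to\bar\theta$ and $\sqrt N\{m(\theta)-\theta\}\to v$ along a sequence. Use coordinates in which $-\nabla_x^2Q(\bar\theta|\bar\theta)=I$. Then $(D,K,G)$ converges in law to the Gaussian step with drift $v$ and $J=I_{mis}(\bar\theta)$. At the accepted sample size, $(H_n,V_n)\to(I,J)$ in probability.*

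*Proof.* By C1, $Q$ and its first two derivatives in $x$ are jointly continuous. By C2 and compactness, $m$ is continuous and stays away from the boundary. Moreover, $Q(\cdot|\theta)$ is uniformly strongly concave on a ball of fixed radius around $m(\theta)$, and uniformly below its maximum outside any smaller fixed ball. Hence

$$c|x-m(\theta)|^2\le Q(m(\theta)|\theta)-Q(x|\theta)\le C|x-m(\theta)|^2,\qquad x\in\Theta.\tag{A.1.1}$$

Let $\mathcal G_n$ be the event that $n^{-1}\sum M(Z_i)^2\le E_\theta M^2+1$ and that $Q_n$ is within a small fixed distance of $Q(\cdot|\theta)$ in $C^2(\Theta)$. The first requirement bounds the Lipschitz constants of $Q_n$ and its first two derivatives. Chebyshev's inequality on a finite net therefore gives $P(\mathcal G_n^c)\le C/n$.

On $\mathcal G_n$, the function $Q_n$ inherits the concavity and separation just described. Thus $m_n$ is interior, $H_n\succeq cI$, $\|V_n\|\le C$, and

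$$|m_n-m(\theta)|\le C|\nabla Q_n(m(\theta))|,\qquad Q_n(m_n)\ge c|m_n-\theta|^2,\qquad\sigma_n\le C|m_n-\theta|.$$

Consequently, on $\mathcal G_n$,

$$\text{(2.1) holds or } T_n\le\bar z\quad\Longrightarrow\quad\sqrt n\,|m_n-\theta|\le C.\tag{A.1.2}$$

(a) Since $\nabla Q_n(m(\theta))$ is a centered average and $\Theta$ is bounded, $E|m_n-m(\theta)|^2\le C/n$. Summing over $n^{(j)}\ge g^jN$ bounds $E\xi^2$. Jensen's inequality gives $\ell(\theta')-\ell(\theta)\ge Q(\theta'|\theta)$. Now apply (A.1.1) at $x=\theta$ and at $x=\theta'$.

(b) Only rule CJJ needs proof. On $\mathcal G_n$ we have $|\nabla Q_n(\theta)|\le C|m_n-\theta|$. By (A.1.2), rejection at size $n$ on this event implies

$$\Big|\sum_{i\le n}\partial_1l(Z_i;\theta)\Big|\le C\sqrt n.\tag{A.1.3}$$

Stage $j\ge1$ adds at least $(1-1/g)n^{(j)}$ independent terms, with variance bounded below by C3 and with bounded third moments. By the Berry–Esseen theorem, for large $N$ the conditional probability of (A.1.3), given the earlier stages, is at most a constant $q_0<1$. Considering stages $j+1,\ldots,2j$, we obtain

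$$P(\tau>2j)\le q_0^j+\sum_{i>j}C/n^{(i)}\le q_0^j+Cg^{-j}.$$

The moment bounds follow because $K\le Cg^\tau$ and, by (2.2), $G\le CK$.

(c) If $G>1$, then (2.1) holds or $T_N<\bar z$. Thus $P(G>1)\le C/N+P(\xi\ge\sqrt N\Delta-C)$. Since $\Delta$ is bounded, (a) gives the claim.

(d) The point $\bar\theta$ is a fixed point of $m$. Fix a stage $j$ and let $n=n^{(j)}$, so that $n/N\to g^j$. The uniform law of large numbers gives $(H_n,V_n)\to(I,J)$ in probability. Taylor expansion gives

$$m_n-m(\theta)=\{I+o_p(1)\}\frac1n\sum_{i\le n}\nabla l(Z_i;m(\theta)),$$

$$Q_n(m_n)=\tfrac12|m_n-\theta|^2\{1+o_p(1)\},\qquad\sigma_n^2=(m_n-\theta)^T\{J+o_p(1)\}(m_n-\theta).$$

The summands in the first line are centered, have bounded fourth moments, and have covariance tending to $J$. Lyapunov's central limit theorem shows that $(\sqrt N(m_n-\theta),T_n)$ converges to $(D^{(j)},T^{(j)})$, jointly over finitely many stages. Ties at the thresholds have limiting probability zero, and $\tau$ is tight by (b). The continuous mapping theorem completes the proof. □

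*Proof of Theorem 1.* By Lemma 1(a),

$$E\ell(\theta')-\ell(\theta)\ge c_1\Delta^2-C_1/N.$$

Put $B=2(C_1+1)/c_1$. If $N\Delta^2\ge B$, the right side is at least $c_1\Delta^2/2+1/N$. Since $N'\ge N$, (2.3) then holds for every $\kappa$.

We claim that there are $p>0$ and $N_*$ such that $P(G>g_0)\ge p$ whenever $N\ge N_*$ and $N\Delta^2<B$. Otherwise this probability tends to zero along a sequence with $N\to\infty$ and $N\Delta^2<B$. By compactness, a subsequence satisfies the assumptions of Lemma 1(d). Along it, (A.0) shows that the lower limit of $P(G>g_0)$ is at least $P(D^{(0)}\in\mathcal O)>0$, a contradiction.

When $N\Delta^2<B$ we therefore have $E(1/N-1/N')\ge p(1-1/g_0)/N$. Choosing $\kappa$ with $\kappa p(1-1/g_0)\ge C_1+1$ proves (2.3).

The nonnegative supermartingale $\Phi_t$ converges, and $E\sum_t(\Delta_t^2+1/N_t)<\infty$. Hence $\ell(\theta_t)$ converges and every limit point of $\theta_t$ is a fixed point of $m$. Fisher's identity gives

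$$|\nabla\ell(\theta)|=|\nabla_xQ(\theta|\theta)|\le C|m(\theta)-\theta|,\tag{A.1.4}$$

so fixed points are stationary. Lemma 1(a) also gives $E\sum_t|\theta_{t+1}-\theta_t|^2<\infty$. The steps therefore tend to zero, and the set of limit points is connected.

For the last assertion, fix $n\ge N_0$. The triple $(m_n,H_n,V_n)$ is a function of the draws alone, and its laws under different $\theta$ are equivalent. Choose a point of their common support whose third component is nonsingular. If two consecutive triples fall in a sufficiently small neighborhood of that point, the second satisfies (2.1). The probability of the neighborhood is positive and continuous in $\theta$, and hence bounded below. Thus rule BH almost surely leaves each sample size and eventually reaches $N_*$. The strong Markov property finishes the proof. □

### A.2 Proof of Theorem 2

For a Gaussian step with drift $-Au$, put $\zeta=\max_{j\le\tau}g^{-j/2}|W(g^j)|$. Define

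$$(a_1,a_2,q)=\begin{cases}\big((g\chi^2_{d,1-\alpha})^{1/2},\ \sqrt g,\ 0\big)&\text{for rule BH},\\[2pt] \big(2\bar z,\ \bar z/z_\alpha,\ P\{|J^{1/2}W(1-1/g)|\le2z_\alpha\}\big)&\text{for rule CJJ}.\end{cases}$$

**Lemma 2.** *The following hold for all $u$. The constants depend only on $d$, the tuning constants and a lower bound for $\rho_d$.*

*(a) $P(\tau\ge j)\le q^j$, $P(\zeta>b)\le Ce^{-cb^2}$, and $E\zeta\le\sqrt d/(1-\sqrt q)$.*

*(b) $|D+Au|\le\zeta$. On $\{G>1\}$ we have $\sqrt G|D|\le a_1$ and $|AU'|\le2a_1+a_2\zeta$.*

*(c) $K/G\le C(1+\zeta)^2$.*

*(d) $p(u):=P(G>g_0)\ge c\exp\{-\frac12(|J^{-1/2}Au|+C)^2\}$.*

*(e) For some $\kappa_0\ge1$,*

$$E\{(U'^TAU'+\kappa_0)/G\}\le\{1-c(1-\rho_1)\}(u^TAu+\kappa_0).$$

*Proof.* From (2.4),

$$\tfrac12g^{j/2}|D^{(j)}|\le T^{(j)}\le\tfrac12\rho_d^{-1/2}g^{j/2}|D^{(j)}|.\tag{A.2.1}$$

(a) Rejection at stage $j$ requires $g^{j/2}|D^{(j)}|\le2z_\alpha$. Given the earlier stages, $g^{j/2}D^{(j)}$ is normal with covariance $(1-1/g)J$, or $J$ if $j=0$. Anderson's inequality bounds the rejection probability by $q<1$. Summing over stages and using the Cauchy–Schwarz inequality gives

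$$P(\zeta>b)\le\sum_jq^{j/2}P(|W(1)|>b)^{1/2},\qquad E\zeta\le\sum_jq^{j/2}\sqrt d.$$

(b) By (2.4), $g^{\tau/2}|D+Au|\le\zeta$. On $\{G>1\}$, the definition of $G$ and (A.2.1) give $\sqrt G|D|\le a_1$ and $\sqrt G\le a_2g^{\tau/2}$. Hence $\sqrt G|Au|\le a_1+a_2\zeta$. Finally, $|AU'|\le\sqrt G(|Au|+|D|)$.

(c) If $\tau=0$, then $K/G\le1$. Otherwise, rejection at stage $\tau-1$ gives $g^{(\tau-1)/2}|Au|\le2z_\alpha+\zeta$. Thus $T^{(\tau)}\le C(1+\zeta)$, and $K/G\le(T^{(\tau)}/\bar z)^2$.

(d) The set $\mathcal O$ is uniformly bounded and its volume is bounded below. For rule BH this is clear. For rule CJJ, $T^{(0)}$ is homogeneous of degree one in $D^{(0)}$, so (A.2.1) gives

$$\mathrm{vol}(\mathcal O)\ge\{(z_\alpha\bar z)^{d/2}-z_\alpha^d\}\,\mathrm{vol}\{x:|x|\le2\sqrt{\rho_d}\}.\tag{A.2.2}$$

Integrate the density of $D^{(0)}$ over $\mathcal O$ and use (A.0).

(e) Write $u+D=Ju+\omega$, where $|\omega|\le\zeta$. Convexity gives $(1-\rho_i)(\rho_iu_i+\omega_i)^2\le(1-\rho_i)\rho_iu_i^2+\omega_i^2$. The left side of (e) is therefore at most

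$$u^TAu-|Au|^2+E\zeta^2+\kappa_0-\kappa_0(1-1/g_0)p(u).$$

By (d), $p(u)$ is bounded below when $|Au|$ is bounded. For large $\kappa_0$, the display is thus at most $u^TAu+\kappa_0-|Au|^2/2-1$. Now use $|Au|^2\ge(1-\rho_1)u^TAu$. □

*Proof of Theorem 2.*

*Step 1: the limit chain.* Lemma 2(b) gives

$$|AU'|\le\rho_1|Au|+2a_1+a_2\zeta.\tag{A.2.3}$$

If $|D^{(0)}|$ exceeds a fixed constant, then $\tau=0$, $G=1$ and $U'=Ju+J^{1/2}W(1)$. For $u$ in a bounded set, the law of $U'$ therefore dominates a fixed multiple of Lebesgue measure on a sufficiently distant ball. Harris' theorem applies with $\mathcal V(u)=|Au|$. The stationary chain is ergodic and $E|U|<\infty$. Lemma 2(a,d) and the bound $G\le a_2^2g^\tau$ give $0<\gamma<\infty$.

*Step 2: moment bounds for the algorithm.* A maximizer of $\ell$ is a fixed point of $m$ by (A.1.1), so it is interior and equals $\theta^*$. By C4 and (A.1.4), the quantities $\ell(\theta^*)-\ell(\theta)$, $|\theta-\theta^*|^2$ and $\Delta^2$ are comparable on $\Theta$.

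Let $X=N\{\ell(\theta^*)-\ell(\theta)\}$. Lemma 1(a) gives $X'\le G\{(1-c)X+C\xi^2\}$. For small $\eta$, Lemma 1(b,c) and the Cauchy–Schwarz inequality give

$$EG^\eta\le1+C\min(1,X^{-1/2}),\qquad E(G\xi^2)^\eta\le C.$$

It follows that $E(X')^\eta\le(1-c)X^\eta+C$, and hence $\sup_tE|U_t|^{2\eta}<\infty$.

The same comparability turns (2.3) into $E(\Phi_{t+1}|\mathcal F_t)\le(1-c)\Phi_t$. Therefore

$$E(N_s/N_t|\mathcal F_s)\le(1-c)^{t-s}(1+C|U_s|^2).$$

Also $|D_s|\le\xi_s+C|U_s|$. The inequalities of Jensen and Hölder now give, for a smaller $\eta\in(0,1)$,

$$E\left[\left\{K_s(1+|U_s|+|D_s|)\sqrt{N_s/N_t}\right\}^\eta\right]\le Ce^{-c(t-s)},\qquad s<t.\tag{A.2.4}$$

By Lemma 2 and (A.2.3), the same bound holds for the limit chain under any initial law with a finite mean. In particular, $R<\infty$ almost surely.

*Step 3: finite windows.* By Lemma 1(d), if $u_k\to u$ and $N_k\to\infty$, one iteration from the normalized state $(u_k,N_k)$ converges in law to one step of the limit chain from $u$. By induction, this holds for any fixed number $r$ of iterations. Expectations of bounded continuous functions of these iterations therefore converge uniformly over bounded sets of starting values.

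Apply this at time $t-r$, using the tightness of $U_{t-r}$ and the fact that $N_{t-r}\to\infty$. Then let $r\to\infty$ and use Step 1. For every fixed $h$, we obtain

$$(U_{t+s},D_{t+s},K_{t+s},G_{t+s})_{-h\le s\le0}\xrightarrow{d}(\bar U_s,\bar D_s,\bar K_s,\bar G_s)_{-h\le s\le0}.\tag{A.2.5}$$

*Step 4: conclusion.* We have $S_t/N_t=\sum_{s<t}K_sN_s/N_t$. By (A.2.4), the terms with $s<t-h$ are negligible as $h\to\infty$, uniformly in $t$. Together with (A.2.5), this proves the second limit in (2.5).

The variables $\log G_s$ are uniformly integrable. Dividing time into blocks of length $h$ and using (A.2.5) gives

$$\limsup_{t\to\infty}E\left|\frac{\log N_t}{t}-\gamma\right|\le E\left|\frac1h\sum_{s=1}^h\log\bar G_s-\gamma\right|.$$

The right side tends to zero as $h\to\infty$ by the ergodic theorem. □

### A.3 Proof of Theorem 3

*Proof.* Lemma 1(d) and tightness give $(H,V)\to(I,J)$ in probability. Thus $\hat J_t$ and $\hat\Sigma_t$ are consistent. From (2.6),

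$$\sqrt{S_t}(\hat\theta_t-\theta^*)=\left(\frac{N_t}{S_t}\right)^{1/2}\sum_{s<t}K_s\sqrt{\frac{N_s}{N_t}}\,\{U_s+(I-\hat J_t)^{-1}D_s\}.$$

By (A.2.4) and (A.2.5), the asserted joint convergence holds with

$$\Xi=R^{-1/2}\sum_{s<0}\bar K_s\bar N_s^{1/2}(\bar U_s+A^{-1}\bar D_s),\qquad\Gamma=\sqrt R\,U-\Xi.$$

The same argument gives the same limit for the limit chain, with $\hat J_t=J$, under any initial law with a finite mean. We identify the limit by choosing a convenient initial law.

Let $\vartheta\sim\mathcal N(0,\Sigma)$ be independent of a Brownian motion $B$, and put $Y(r)=r\vartheta+A^{-1}J^{1/2}B(r)$. Start from $x_0=0$, $N_0=1$ and $S_0=0$. At iteration $t$, define the tentative updates

$$x^{(j)}=Jx_t+A\,\frac{Y(S_t+g^jN_t)-Y(S_t)}{g^jN_t}.$$

Apply the decision rule of the Gaussian step to $D^{(j)}=\sqrt{N_t}(x^{(j)}-x_t)$. Then set $x_{t+1}=x^{(\tau)}$, $S_{t+1}=S_t+g^\tau N_t$ and $N_{t+1}=GN_t$. By the strong Markov property and Brownian scaling, $\sqrt{N_t}(x_t-\vartheta)$ is the limit chain started from $-\vartheta$. The analogue of (2.6) telescopes to $\hat x_t=Y(S_t)/S_t$.

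The construction uses only $Y$. Thus $S_t$ is a finite stopping time for the filtration $(\mathcal Y_r)$ of $Y$, and $x_t$, $\hat x_t$ and $N_t$ are $\mathcal Y_{S_t}$-measurable. The likelihood of $\vartheta$ at a finite stopping time $S$ is proportional to

$$\exp\{\vartheta^T\Sigma^{-1}Y(S)-S\,\vartheta^T\Sigma^{-1}\vartheta/2\}.$$

The conditional law of $\vartheta$ given $\mathcal Y_{S_t}$ is therefore normal, with mean $Y(S_t)/(S_t+1)$ and covariance $\Sigma/(S_t+1)$. Hence

$$\Xi_t=\sqrt{S_t+1}\left\{\frac{Y(S_t)}{S_t+1}-\vartheta\right\}$$

is exactly $\mathcal N(0,\Sigma)$ and is independent of $(\sqrt{S_t}(x_t-\hat x_t),\,S_t/N_t)$. Since $S_t\ge t$,

$$\sqrt{S_t}(\hat x_t-\vartheta)=\frac{\sqrt{S_t+1}\,\Xi_t+\vartheta}{\sqrt{S_t}}=\Xi_t+o_p(1).$$

Normality and independence pass to the joint limit. □

### A.4 Proof of Theorem 4

*Proof.* We work with the stationary limit chain and omit the bars, so $N_0=1$. Let $y_s$ be the first coordinate of $U_s$, and let $U_s^\perp$ contain the others. The constants in Lemma 2 do not depend on $\lambda$, and $\mathrm{tr}\,\Sigma\sim\lambda^{-2}$.

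*Step 1: an upper bound for $U$.* Let $w_i$ be the absolute value of the $i$th coordinate of $AU$. By Lemma 2(b), $w_i'\le\rho_iw_i+(1-\rho_i)\zeta$ if $G=1$, and $w_i'\le2a_1+a_2\zeta$ otherwise. In both cases, for $b\ge0$,

$$(w_i'-b)_+\le\rho_i(w_i-b)_++(2a_1+a_2\zeta-b)_+.$$

Stationarity gives $(1-\rho_i)E(w_i-b)_+\le Ce^{-cb^2}$. Take $b=0$ for $i\ge2$, and a large multiple of $\sqrt\Lambda$ for $i=1$. This yields

$$E|U_0^\perp|\le C,\qquad E|y_0|\le C\sqrt\Lambda/\lambda,\qquad P(\lambda^2y_0^2\le C\Lambda)\to1.\tag{A.4.1}$$

*Step 2: a preliminary lower bound.* Write $R=\sum_{k\ge1}(K_{-k}/G_{-k})N_{-k+1}$. By Lemma 2(c), each term has bounded expectation. By Lemma 2(e), $EN_{-k}^{1/2}\le(1-c\lambda)^{k/2}(1+E|U|)$. The Cauchy–Schwarz inequality and (A.4.1) then give

$$E\{(K_{-k}/G_{-k})N_{-k+1}\}^{1/4}\le C\lambda^{-1}(1-c\lambda)^{(k-1)/4}.$$

Thus $ER^{1/4}<\infty$, and the terms with $k>\lambda^{-3/2}$ sum to $o_p(1)$. It follows that $R=O_p(\lambda^{-3/2})$.

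By (2.7), given $(R,\Gamma)$ the variable $y_0$ is normal with variance $\rho_1/(\lambda^2R)$. Hence $P(|y_0|<L\,|\,R)\le CL\lambda\sqrt R$, and

$$P(|y_0|\ge\lambda^{-1/8})\to1.\tag{A.4.2}$$

*Step 3: the sharp lower bound for $U$.* For $L$ above a large fixed constant, let $\phi(u)=\log\max(|u_1|,L)$. If $|u_1|<L$, then $\phi$ cannot decrease in one step. Suppose that $|u_1|\ge L$.

On $\{G>g_0\}$, Lemma 2(b) gives $|y'|\ge\sqrt{g_0}|u_1|-a_1\ge g_0^{1/4}|u_1|$. The positive part of the increment of $\phi$ therefore has expectation at least $c\,p(u)$.

We always have $|y'|\ge\rho_1|u_1|-\zeta$. For $\lambda\le1/4$, the negative part is therefore at most $2(\lambda+\zeta/L)$ if $\zeta\le|u_1|/4$, and at most $\log|u_1|$ otherwise. By Lemma 2(a), its expectation is at most $C(\lambda+1/L)$.

The stationary increment has mean zero, so

$$E\{p(U_0);\,|y_0|\ge L\}\le C(\lambda+1/L).\tag{A.4.3}$$

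We apply this twice. First take $L=\lambda^{-1/8}$. For fixed $B$, Lemma 2(d) bounds $p$ below on $\{\lambda|y_0|\le1,\ |U_0^\perp|\le B\}$. With (A.4.1) and (A.4.2), this shows that $P(|y_0|\ge1/\lambda)\to1$.

Next take $L=1/\lambda$ and $0<\epsilon<1$. On $\{\lambda^2y_0^2\le(2-\epsilon)\Lambda,\ |U_0^\perp|\le B\}$, Lemma 2(d) gives $p\ge\lambda^{1-\epsilon/2+o(1)}$. The right side of (A.4.3) is now $O(\lambda)$. Letting $\lambda\to0$ and then $B\to\infty$ gives

$$P\{\lambda^2y_0^2\ge(2-\epsilon)\Lambda\}\to1.\tag{A.4.4}$$

Together with (A.4.1), this proves the assertions about $U$.

*Step 4: the lower bound for the cost.* Fix $a>0$, and put $h=\lceil a/\lambda\rceil$ and $e_s=y_s/\sqrt{N_s}$. We have $|e_{s+1}-\rho_1e_s|\le\zeta_s/\sqrt{N_s}$. Since $N_s$ is nondecreasing,

$$\max_{-h\le s\le0}|e_s-\rho_1^{s+h}e_{-h}|\le N_{-h}^{-1/2}\sum_{s=-h}^{-1}\zeta_s=N_{-h}^{-1/2}O_p(1/\lambda).$$

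This is $o_p(|e_{-h}|)$ by (A.4.4), and $\rho_1^h\to e^{-a}$. Therefore, uniformly in $k\le h$,

$$y_0^2N_{-k}=\rho_1^{2k}y_{-k}^2\{1+o_p(1)\}.\tag{A.4.5}$$

By stationarity and Markov's inequality, all but $o_p(h)$ of these $y_{-k}$ satisfy the bound in (A.4.4). As $K_s\ge1$,

$$Ry_0^2\ge\sum_{k=1}^hy_0^2N_{-k}\ge\frac{(2-\epsilon)\Lambda}{\lambda^2}\cdot\frac{1-e^{-2a}-o_p(1)}{2\lambda}.$$

Taking $a$ large proves the lower bound for $\mathcal E$.

*Step 5: the upper bound for the cost.* By (A.4.1), (A.4.4) and (A.4.5), we can fix $a$ so that $P(N_{-h}\le1/2)\to1$. Let $R_{-h}=\sum_{s<-h}K_sN_s/N_{-h}$, which has the law of $R$. Then

$$R\le N_{-h}R_{-h}+F,\qquad F=\sum_{k=1}^hK_{-k}/G_{-k},\qquad EF\le Ch.$$

For every $B\ge1$,

$$\log(Bh+R)-\log(Bh+R_{-h})\le\frac F{Bh}-\log(4/3)\,\mathbf 1\{R_{-h}\ge Bh,\ N_{-h}\le1/2\}.$$

The left side is integrable and has mean zero. Thus $\limsup_{\lambda\to0}P(R\ge Bh)\le C/B$, and $R=O_p(1/\lambda)$. Combining this with (A.4.1) gives $\mathcal E=O_p(\Lambda/\lambda)$. □

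### A.5 Proof of Theorem 5

*Proof.* We again use the stationary limit chain. Constants are now independent of $d$. Let $\varepsilon_s$ be the value of $W(1)$ at step $s$, so the $\varepsilon_s$ are independent standard normal vectors. Call a step *plain* if $\tau=0$ and $G=1$, and let $p_d$ be the probability that a step is not plain.

*Step 1: upper bounds for $\gamma$.* For rule CJJ, (A.2.1) shows that a step that is not plain has $|D^{(0)}|\le2\bar z$. The conditional density of $D^{(0)}$ is at most $(2\pi\underline\rho)^{-d/2}$, and a ball of fixed radius has volume $d^{-d/2}e^{O(d)}$. Hence $p_d\le d^{-d/2}e^{Cd}$, and the same bound holds for $q$. Consequently,

$$\gamma\le2p_d\log(\bar z/z_\alpha)+\frac{q}{1-q}\log g\le d^{-d/2}e^{Cd}.$$

For rule BH, put $\mu=J^{-1/2}AU_0$. Since $G_{-1}\ge1$,

$$|\mu|\ge(1-\bar\rho)\,|J^{1/2}U_{-1}+\varepsilon_{-1}|.$$

With $c_0=(1-\bar\rho)^2/2$, Anderson's inequality gives $P(|\mu|^2\le c_0d)\le P(\chi_d^2\le d/2)\le e^{-cd}$.

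Given $\mu$, the test statistic $|\varepsilon_0-\mu|^2$ is noncentral chi-square and is stochastically increasing in $|\mu|$. When $|\mu|^2=c_0d$, it equals $|\varepsilon_0|^2-2\mu^T\varepsilon_0+c_0d$. The threshold is $d+O(\sqrt d)$, so the chi-square and normal tail bounds show that the statistic falls below it with probability at most $e^{-cd}$. Thus $p_d\le e^{-cd}$ for large $d$, and $\gamma=p_d\log g$.

*Step 2: lower bounds for $\gamma$.* For large $d$ we have $q\le1/2$, $a_1\le C\sqrt d$ and $a_2\le C$. Lemma 2(a) and (A.2.3) give $E|U|\le C\sqrt d$. Hence $|U|\le C\sqrt d$ with probability at least $1/2$.

On that event, the conditional density of $D^{(0)}$ is at least $e^{-Cd}$ on $\mathcal O$, which lies in a ball of radius $C\sqrt d$. The volume of $\mathcal O$ is at least $e^{-Cd}$ for rule BH, and at least $d^{-d/2}e^{-Cd}$ for rule CJJ by (A.2.2). The lower bounds follow from (A.0).

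*Step 3: the cost.* With probability tending to one, steps $-d,\ldots,0$ are all plain. On that event,

$$U_0=J^dU_{-d}+\sum_{k=1}^dJ^{k-1/2}\varepsilon_{-k},\qquad D_0+AU_0=J^{1/2}\varepsilon_0.$$

The term $J^dU_{-d}$ is $o_p(1)$. The sum has independent centered normal coordinates with variances $\rho_i(1-\rho_i^{2d})/(1-\rho_i^2)$. Chebyshev's inequality gives $P(|U_0|^2\ge\underline\rho d/2)\to1$, and

$$|AU_0|^2-|D_0+AU_0|^2=-\sum_{i=1}^d\frac{2\rho_i^2}{1+\rho_i}+O_p(\sqrt d).\tag{A.5.1}$$

Take $h=\lfloor1/(dp_d)\rfloor$. Steps $-h,\ldots,-1$ are all plain with probability at least $1-1/d$, and then $R\ge h$. Since $\mathrm{tr}\,\Sigma\le Cd$, the bounds for $\mathcal E$ in (a) and (b) follow from Step 1.

*Step 4: the ascent property.* Return to the actual algorithm, with $d$ fixed. Expanding $Q(\cdot|\theta_t)$ around $m(\theta_t)$ gives

$$2N_t\{Q(\theta_{t+1}|\theta_t)-Q(\theta_t|\theta_t)\}=|AU_t|^2-|D_t+AU_t|^2+o_p(1).$$

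By (A.2.5), this converges in law to the left side of (A.5.1). That variable is negative with probability tending to one as $d\to\infty$. The portmanteau theorem gives (c). □
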